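# Agnostic Conditional Classification With Halfspaces From Finitely Many Gaussian Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional classification asks for a classifier together with a region on which it rarely errs. For regions given by homogeneous halfspaces, Huang and Juba obtained error $\tilde O(\sqrt{\mathrm{opt}})$ in polynomial time when the features are exactly standard normal. We determine what can be achieved when the features merely share their first $\ell$ moments with the standard normal. The optimal error is $\mathrm{opt}^{k/(k+1)}$, where $k=\lfloor \ell/4\rfloor$. On the positive side, a single algorithm attains this error for every $\ell$, in polynomial time with an exponent independent of $\ell$. On the negative side, no larger power of $\mathrm{opt}$ is attainable under the randomized Exponential Time Hypothesis. Thus four moments suffice for the square-root guarantee, and seven do not suffice to improve it. The same algorithm has error $O(\mathrm{opt}\log(1/\mathrm{opt}))$ under Gaussian marginals. It also properly learns halfspaces on the hypercube to that error, improving on a recent improper learner with error $O(\mathrm{opt}\log^5(1/\mathrm{opt}))$. Finally, we exhibit a family of marginals on which conditional classification is polynomially harder to approximate than agnostic classification.

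## 1 Introduction

A simple classifier that fails on a population may still be accurate on a large part of it. In conditional classification, the learner chooses both the classifier and a **selector**, and pays only for mistakes on selected points. We consider selectors that are homogeneous halfspaces, $h(w)=\{x:\langle w,x\rangle\ge0\}$, and classifiers from a finite class $\mathcal C$. The labels are arbitrary.

Our subject is how the achievable error depends on **how Gaussian the features are**.

### 1.1 Background and Motivation

Huang and Juba [16] gave the first polynomial-time approximation for this problem, with error $\tilde O(\sqrt{\mathrm{opt}})$ under standard normal marginals. They point out that exact normality is unrealistic and expensive to test. Low-degree moments, by contrast, can be checked on a sample. It is therefore natural to ask how many moments their guarantee needs, and what each further moment buys.

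**Definition 1.1 (Normal Moments).** A distribution on $\mathbb R^d$ is *$\ell$-normal* if every polynomial of degree at most $\ell$ has the same expectation under it as under the standard normal.

For a distribution $\mathcal D$ on $\mathbb R^d\times\{0,1\}$, write
$$\mathrm{err}(c,w)=\Pr\{c(x)\ne y,\ x\in h(w)\}.$$
Under a $4$-normal marginal, every homogeneous halfspace has mass at least $1/12$ (Fact D.1). The conditional error $\Pr\{c(x)\neq y\mid x\in h(w)\}$ is then within a factor $12$ of $\mathrm{err}(c,w)$. In our hard instances it is exactly $2\,\mathrm{err}(c,w)$. So we work with $\mathrm{err}$, and let $\mathrm{opt}$ denote its infimum.

**Problem 1.2 (Conditional Classification From Moments).** Let $\mathcal D$ have an $\ell$-normal $x$-marginal. We are given $\epsilon,\delta,\varrho\in(0,1)$ and the promise that some $c\in\mathcal C$ and unit vector $v$ satisfy
$$\Pr\{c(x)\ne y,\ \langle v,x\rangle>-\varrho\}\le\epsilon.\tag{1}$$
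For which exponents $a$ can we find, with probability $1-\delta$, a pair with $\mathrm{err}(c',w)=O(\epsilon^a)$ in time $\mathrm{poly}(d,|\mathcal C|,1/\epsilon,\log(1/\delta),\log(1/\varrho))$?

The parameter $\varrho$ only measures numerical precision. Whenever $\mathrm{opt}<\epsilon$, condition (1) holds for some $\varrho>0$. If $\mathrm{opt}\le\epsilon/2$ and the one-dimensional marginals have bounded density, we may take $\varrho=\Theta(\epsilon)$. For features with $b$ bits per coordinate, Cramer's rule gives $\log(1/\varrho)=\mathrm{poly}(d,b)$. None of our error bounds depends on $\varrho$.

### 1.2 Challenges Of Learning From Moments

The algorithm of [16] moves $w$ away from the average of the mistakes that $h(w)$ selects. This works because thin slabs have small Gaussian mass. Most selected mistakes then lie well outside $h(v)$, and they outweigh the few that lie inside it.

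Finitely many moments give no such control. Independent coordinates taking the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$ are $5$-normal, yet a hyperplane holds two thirds of the mass. In general, the informative mistakes may lie extremely close to the boundary of $h(v)$, at many different scales. A few noisy points can then reverse the gradient.

A Forster transform puts all scales on an equal footing, but tolerates only an $O(1/d)$ fraction of noise. We need a rescaling whose cost does not depend on $d$.

### 1.3 Our Contribution

We answer Problem 1.2 for every $\ell$. With $k=\lfloor\ell/4\rfloor$, the exponent $k/(k+1)$ is achievable (Theorem 3.2). No larger exponent is achievable under the randomized Exponential Time Hypothesis (Theorem 4.2).

| Matching moments $\ell$ | 0–3 | 4–7 | 8–11 | $4k$ to $4k+3$ |
|---|---|---|---|---|
| Optimal exponent | $0$ | $1/2$ | $2/3$ | $k/(k+1)$ |

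The algorithm uses a rescaling of *bounded rank* to supply cuts to the ellipsoid method. Its approximation factor is proportional to that rank. Under the standard normal, logarithmic rank suffices, and the error improves from $\tilde O(\sqrt\epsilon)$ to $O(\epsilon\log(1/\epsilon))$. We obtain the same bound for proper agnostic learning of halfspaces on the hypercube (Section 3.3).

**Remark 1.** Huang and Juba reduce multiplicative approximation of agnostic classification to that of conditional classification, and suggest that the latter may be strictly harder [16, Section 4]. Our hard instances confirm this for homogeneous halfspaces under well-behaved marginals. There, agnostic classification has a constant-factor approximation, while conditional classification requires a factor of about $\mathrm{opt}^{-1/3}$ or more (Corollary 4.5).

**Organization.** Section 2 fixes notation. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 discusses limitations. Full proofs are in the appendices.

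### 1.4 Related Works

**Conditional Learning.** Besides [16], Huang and Juba obtained error $O(\mathrm{opt}^{1/4})$ under well-behaved marginals, for selectors required to contain a given point [17]. They also proved cryptographic hardness of small additive error for homogeneous selectors under Gaussian marginals [18]. Diakonikolas, Ren and Zarifis [11] study reliable learning of Gaussian halfspaces, where the benchmark makes no mistakes on one side.

**Halfspaces Without Anti-Concentration.** On the hypercube, Chandrasekaran et al. [4] gave a fully polynomial proper learner with error $\mathrm{opt}^{\Omega(1)}$. The work closest to our algorithm is by Diakonikolas, Iakovidis and Ma [6]. At noise rate $\epsilon$, they obtain error $O(\epsilon\log^5(1/\epsilon))$, even when features are corrupted. Their polynomial-time learner outputs a decision list, and their proper learner takes quasi-polynomial time.

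Our Definition 3.1 is, up to normalization, two of their three regularity conditions. They also observe that a subspace small-ball bound leaves few small eigenvalues in the second-moment matrix of the mistakes. Their method incurs new error at every scale of the margin. Ours incurs its error once and returns a single halfspace, as Problem 1.2 requires. Moment matching as a checkable substitute for normality comes from testable learning [13, 22].

**Rescaling.** The weights we use go back to Tyler [24] and Forster [12]. We compute them by majorization–minimization, as is done for regularized Tyler estimators [23]. Rescaling was used for random and Massart noise in [2, 9], and Cohen [5] combined it with the ellipsoid method to learn properly under random noise.

**Hardness.** Arora et al. [1] proved inapproximability of minimum disagreement for halfspaces. Diakonikolas, Kane and Manurangsi [7] proved ETH lower bounds for proper learning with a margin. We need the error, margin and dimension to be tightly related, so we give a direct reduction. It uses lossless expanders [3] and the familiar device of enforcing linear constraints by projection [15]. Matching moments by duality is common in statistical query lower bounds [8].

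## 2 Preliminaries

We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max(z,0)$, and $A\succeq0$ for a positive semidefinite matrix. The standard normal measure is $\mathcal N$, and $G$ denotes a sample from it. Norms $\|f\|_r$ of functions are taken under $\mathcal N$. The orthonormal Hermite polynomials are $H_\alpha$, $\alpha\in\mathbb N^d$. A measure is *symmetric* if it is invariant under $x\mapsto-x$.

As in [16], the algorithms are stated over the reals. We count arithmetic operations, roots, logarithms and eigendecompositions, and do not track rounding. In the lower bound, a learner is a randomized Turing machine that may read as many bits of its examples as its running time allows. Standard tools are collected in Appendix D.

## 3 Conditional Classification With Finitely Many Moments

The algorithm uses the marginal only through the following property. The integer $m$ plays the role of an effective dimension.

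**Definition 3.1 (Spread).** A measure on $\mathbb R^d$ is *$(m,\epsilon)$-spread* if

- **(S)** $\Pr\{\|Px\|^2<m\}\le m\epsilon$ for every orthogonal projection $P$ of rank $m$, and
- **(T)** $\mathbb E[\langle u,x\rangle^2\,\mathbf 1\{\langle u,x\rangle^2>m\}]\le m\epsilon$ for every unit vector $u$.

Condition (S) is vacuous if $m>d$.

Once the mistakes of each classifier have been recorded, we may multiply the features by a constant greater than one. This changes no selector and preserves (1).

### 3.1 Algorithm Overview

For $A\succeq0$, define the weight
$$\kappa_A(x)=\frac1{1+x^\top Ax/m}.$$

**Algorithm 1: Conditional Classification By Reweighted Cuts**

1. Set $R=\sqrt{2md/\epsilon}$. Draw $n=\Theta\big(R^4(d^2+\ln(|\mathcal C|/\delta))/\epsilon^2\big)$ examples, and retain those with $\|x\|\le R$.
2. For each $c\in\mathcal C$, let $\mathcal E$ be the unit ball, and repeat $\lfloor2d(d+1)\ln(4R/\varrho)\rfloor+1$ times:
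   - Let $w$ be the center of $\mathcal E$. Let $F$ be the multiset of retained examples with $c(x)\ne y$ and $x\in h(w)$.
   - If $|F|\le800m\epsilon n$, return $(c,w)$. If $w=0$, any unit vector may replace it.
   - Let $\mu$ be uniform on the features in $F$. Run Algorithm 2 on $(\mu,m,\varrho^2/64)$ to get $A$, and put $g=\mathbb E_\mu[\sqrt{\kappa_A(x)}\,x]$.
   - If $g=0$, go to the next classifier. Otherwise replace $\mathcal E$ by the smallest ellipsoid containing $\mathcal E\cap\{u:\langle g,u\rangle\le\langle g,w\rangle\}$.

For $A=0$, the vector $g$ is proportional to the gradient of the ReLU surrogate in [16]. A nonzero $A$ shortens the points that are unusually long in directions where most of $\mu$ is short. To find $A$, given $\zeta\in(0,1/4]$, put
$$\Sigma_A=\mathbb E_\mu[\kappa_A(x)xx^\top]+\zeta I,\qquad \Phi_A(B)=\operatorname{tr}(\Sigma_AB)-\tfrac14\ln\det(I+B).$$

**Algorithm 2: Low-Rank Reweighting** on input $(\mu,m,\zeta)$

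1. Set $A=0$.
2. Compute the eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $u_i$ of $\Sigma_A$. Put
$$B=\sum_{i\le\min(m,d)}\Big(\frac1{4\lambda_i}-1\Big)_+u_iu_i^\top.$$
3. If $\Phi_A(B)>\Phi_A(A)-1/40$, return $A$. Otherwise set $A=B$ and go to step 2.

### 3.2 Conditional Classification For Finite Classes

We state the main guarantee first and then its ingredients. The proofs are in Appendices A and B.

**Theorem 3.2 (Main Theorem).** Let $k\ge1$, and let $\mathcal D$ have a $4k$-normal marginal and satisfy (1). Run Algorithm 1 on the features $2x$ with $m=\lceil256k^2\epsilon^{-1/(k+1)}\rceil$. With probability at least $1-\delta$, its output satisfies
$$\Pr\{c(x)\ne y\mid x\in h(w)\}=O\big(k^2\epsilon^{k/(k+1)}\big).$$
The running time is a fixed polynomial in $d,|\mathcal C|,1/\epsilon,\log(1/\delta)$ and $\log(1/\varrho)$.

This follows from the next two statements and Fact D.1.

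**Theorem 3.3.** Let $\mathcal D$ have an $(m,\epsilon)$-spread marginal and satisfy (1). With probability at least $1-\delta$, Algorithm 1 returns a pair with $\mathrm{err}(c,w)\le802m\epsilon$, within the time bound above.

**Lemma 3.4.** If $x$ is $4k$-normal, then $2x$ is $(m,\epsilon)$-spread for every integer $m\ge256k^2\epsilon^{-1/(k+1)}$.

The heart of Theorem 3.3 is that one vector $g$ separates a poor selector from all good selectors simultaneously.

**Proposition 3.5 (Reweighted Cut).** Let $\mu$ be a finitely supported $(m,\eta)$-spread distribution with $m\eta\le1/400$. Let $A$ be the output of Algorithm 2, and let $g=\mathbb E_\mu[\sqrt{\kappa_A(x)}\,x]$. Then every $u\neq0$ with $\Pr_\mu\{\langle u,x\rangle>-2\sqrt\zeta\|u\|\}\le\eta$ satisfies $\langle g,u\rangle<0$.

The idea is to normalize $u$ so that $Z=\sqrt{\kappa_A(x)}\langle u,x\rangle$ has constant second moment and, apart from a small tail, magnitude $O(\sqrt m)$. Then $\mathbb E|Z|=\Omega(1/\sqrt m)$, while the positive values of $Z$ contribute only $O(\eta\sqrt m)$. The second-moment bound comes from the following guarantee.

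**Proposition 3.6 (Convergence).** For every finitely supported $\mu$, Algorithm 2 makes at most $10m\ln(1/\zeta)$ updates. If $\mu$ is $(m,\eta)$-spread with $m\eta\le1/4$, its output satisfies
$$\mathbb E_\mu[\kappa_A]\ge\tfrac12\qquad\text{and}\qquad\Sigma_A\succeq\tfrac18(I+A)^{-1}.$$

The rank constraint keeps half of the total weight. Condition (S) then shows that the constraint is inactive when the algorithm stops. Hence $A$ nearly minimizes $\Phi_A$ among positive semidefinite matrices of *all* ranks, which gives the matrix inequality.

### 3.3 Generalization To Other Classifiers And Marginals

The list-learning step of [16] carries over unchanged.

**Corollary 3.7.** The error bound of Theorem 3.2 is achievable in polynomial time when $\mathcal C$ is the class of linear classifiers with $O(1)$ nonzero coefficients.

Better concentration allows smaller rank. In the next two statements, $\epsilon\le1/2$.

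**Corollary 3.8.** Suppose $\mathcal C$ is finite and (1) holds. In polynomial time one can obtain conditional error

- $O(\epsilon\log(1/\epsilon))$ if the features are independent, centered and $O(1)$-subgaussian with unit variance;
- $O(\epsilon\log^2(1/\epsilon))$ if the marginal is isotropic and log-concave.

Definition 3.1 ignores the signs of the examples, so we can also handle ordinary classification.

**Corollary 3.9.** Let $x$ be uniform on $\{\pm1\}^d$, and suppose some halfspace, with any threshold, has classification error at most $\epsilon$. In time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$, one can find with probability $1-\delta$ a halfspace with error $O(\epsilon\log(1/\epsilon))$.

## 4 Improving The Exponent Is Hard

We now show that the exponent in Theorem 3.2 is optimal, even with three additional moments.

**Assumption 4.1 (Randomized ETH [19]).** No bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$.

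**Theorem 4.2 (Hardness Of Conditional Classification).** Fix an integer $k\ge0$ and $\gamma\in(0,1)$. Under Assumption 4.1, no $\mathrm{poly}(d,1/\epsilon)$-time algorithm solves Problem 1.2 for $\ell=4k+3$ with error $O(\epsilon^{k/(k+1)+\gamma})$. This holds even if $\mathcal C$ contains only the constant $0$, the marginal is symmetric and has a density, $\varrho=\epsilon$, and $\delta=1/4$.

The proof, in Appendix C, places a hard point set near the origin and then restores the moments. The first step is the following.

**Proposition 4.3 (Hard Point Sets).** Fix an integer $t\ge2$. Given a 3-CNF formula on $n$ variables, put $N=2^{t\lceil n^{2/3}\rceil}$. A randomized $\mathrm{poly}(N)$-time algorithm outputs a list of points in the unit ball of $\mathbb R^d$, with $2\le d\le N^{1+o(1)}$. With probability $1-o(1)$, the following holds for a uniformly chosen point $z$ of the list.

1. If the formula is satisfiable, some unit $v$ has $\langle v,z\rangle\le-N^{-1-o(1)}$ with probability at least $1-2/N$.
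2. Otherwise, every $w$ has $\Pr\{\langle w,z\rangle\ge0\}\ge N^{-1/t-o(1)}$.

The second step shows that $4k+3$ moments cannot detect a cluster of mass about $N^{-k}$ near the origin.

**Lemma 4.4 (Moment Completion).** Fix $k\ge0$ and $t\ge2$. Let $N\to\infty$, $d\le N^{1+o(1)}$ and $p=N^{-k-(k+2)/t}$. Let $Q$ be a symmetric distribution on $\mathbb R^d$ with $\mathbb E_Qe^{\|x\|^2}\le1+9^{-(4k+2)}$. Define
$$\Pi=\sum_{|\alpha|\le4k}\mathbb E_Q[H_\alpha]\,H_\alpha,\qquad\beta_0=\Pi\cdot\mathbf 1\{p|\Pi|\le N^{-1/t}\}.$$
There are an even function $\beta_1$ with $\|\beta_1\|_\infty=N^{-\omega(1)}$, a number $T\ge2^N$, and a symmetric measure $\nu$ with $0\le\nu\le2T^{-(4k+2)}\mathcal N(0,T^2I)$, such that
$$(1-p\beta_0-p\beta_1)\,\mathcal N+pQ+p\nu\tag{2}$$
is a $(4k+3)$-normal probability distribution.

Labeling the hard points as mistakes gives error about $N^{-k-1}$ in the satisfiable case and about $N^{-k}$ otherwise. This is the source of the exponent.

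The period four comes from the identity $i^{4k+2}=-1$. After lower degrees are corrected, a cluster at the origin leaves a *deficit* in degree $4k+2$. A negligible amount of distant mass, $\nu$, can fill that deficit.

To state the separation of Remark 1, call an isotropic distribution *well-behaved* if each of its two-dimensional marginals has density at least half the standard normal density and at most $C(1+\|u\|)^{-4}$. Here $C$ is a sufficiently large absolute constant. Such distributions satisfy the hypotheses of Diakonikolas et al. [10], whose algorithm agnostically learns homogeneous halfspaces to error $O(\mathrm{opt})+\epsilon$ in polynomial time.

**Corollary 4.5.** Under Assumption 4.1, for every $\gamma>0$, no polynomial-time algorithm for conditional classification with homogeneous halfspaces achieves error $O(\epsilon^{2/3+\gamma})$ under all well-behaved marginals.

## 5 Limitations And Future Work

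The lower bound concerns learners that must output a homogeneous halfspace. An unrestricted selector could discard our hard cluster, so the optimal exponent for improper selectors remains open. Our algorithm also uses more examples than that of [16], and we have not optimized its polynomial running time. Finally, we treat label noise only, and we do not determine the exponent for general halfspace selectors with prescribed coverage.

## Appendix A. Convergence Analysis of Low-Rank Reweighting

**Proof of Proposition 3.6.** Consider the potential
$$\Psi(A)=m\,\mathbb E_\mu\ln(1+x^\top Ax/m)+\zeta\operatorname{tr}A-\tfrac14\ln\det(I+A).$$
Concavity of the logarithm in the first term gives
$$\Psi(B)-\Psi(A)\le\Phi_A(B)-\Phi_A(A).$$
So each update lowers $\Psi$ by at least $1/40$. For $a\ge0$ we have $\zeta a-\frac14\ln(1+a)\ge-\frac14\ln(1/\zeta)$. Every iterate has rank at most $m$, so $\Psi\ge-\frac m4\ln(1/\zeta)$ throughout. Since $\Psi(0)=0$, the bound on the number of updates follows.

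Now let $A$ be the output, and let $\lambda_i,u_i,B$ come from the last execution of step 2. If $B'\succeq0$ has eigenvalues $b_1\ge\dots\ge b_d$, von Neumann's trace inequality gives
$$\Phi_A(B')\ge\sum_i\Big(\lambda_ib_i-\tfrac14\ln(1+b_i)\Big).\tag{3}$$
The $i$th term is minimized over $b_i\ge0$ at $(1/(4\lambda_i)-1)_+$. Thus $B$ minimizes $\Phi_A$ among positive semidefinite matrices of rank at most $m$. By the stopping rule, every such matrix $B'$ satisfies
$$\Phi_A(B')\ge\Phi_A(A)-1/40.\tag{4}$$

**Total weight.** Take $B'=A/2$ in (4). Halving $A$ lowers $\ln\det(I+A)$ by at most $m\ln2$, so
$$\operatorname{tr}(\Sigma_AA)\le\frac{m\ln2}2+\frac1{20}\le\frac m2.$$
Since $1-\kappa_A(x)=\kappa_A(x)\,x^\top Ax/m$, we get $\mathbb E_\mu[1-\kappa_A]\le1/2$.

**Removing the rank constraint.** Suppose $m<d$, as otherwise there is no constraint. Let $P$ project onto the span of $u_1,\dots,u_m$. By (S) and $\kappa_A\le1$,
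$$m\lambda_m\ge\operatorname{tr}(P\Sigma_A)\ge m\,\mathbb E_\mu\big[\kappa_A\mathbf 1\{\|Px\|^2\ge m\}\big]\ge m\big(\tfrac12-m\eta\big)\ge\frac m4.$$
Hence the terms with $i>m$ in (3) are minimized at $b_i=0$. It follows that (4) holds for every $B'\succeq0$.

**The matrix inequality.** Let $z^\top(I+A)^{-1}z=1$ and take $B'=A+zz^\top$. Then $\det(I+B')=2\det(I+A)$, so (4) gives
$$z^\top\Sigma_Az\ge\frac{\ln2}4-\frac1{40}\ge\frac18.\qquad\blacksquare$$

## Appendix B. Optimality Analysis of Reweighted Cuts

**Proof of Proposition 3.5.** The statement is invariant under positive scaling of $u$, so assume $u^\top(I+A)^{-1}u=1$. Put $Z=\sqrt{\kappa_A(x)}\langle u,x\rangle$ and $s=(\mathbb EZ^2)^{1/2}$. We must show that $\mathbb EZ<0$.

The hypothesis on $u$ and the bound $\mathbb E\kappa_A\ge1/2$ give
$$s^2\ge4\zeta\|u\|^2\big(\tfrac12-\eta\big)\ge\zeta\|u\|^2.$$
By Proposition 3.6, $\frac18\le u^\top\Sigma_Au=s^2+\zeta\|u\|^2\le2s^2$. Thus $s\ge1/4$.

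Let $a=(I+A)^{-1}u$. Then $u=a+Aa$ and $\|a\|^2+a^\top Aa=1$. By Cauchy–Schwarz,
$$\sqrt{\kappa_A(x)}\,|\langle Aa,x\rangle|\le\sqrt{\kappa_A(x)\,x^\top Ax}\le\sqrt m.$$
Put $Y=|\langle a,x\rangle|\,\mathbf 1\{\langle a,x\rangle^2>m\}$. Then
$$|Z|\le2\sqrt m+Y.$$
Since $\|a\|\le1$, condition (T) gives $\mathbb EY^2\le m\eta\le1/400$. Multiplying the last display by $|Z|$ and applying Cauchy–Schwarz gives $s^2\le2\sqrt m\,\mathbb E|Z|+s/20$. Therefore
$$\mathbb E|Z|\ge\frac{s(s-1/20)}{2\sqrt m}\ge\frac1{40\sqrt m}.$$
On the other hand, $\Pr\{Z>0\}\le\eta$, so
$$\mathbb EZ_+\le2\sqrt m\,\eta+\sqrt\eta\sqrt{m\eta}=3\sqrt m\,\eta.$$
We conclude that $\mathbb EZ=2\mathbb EZ_+-\mathbb E|Z|\le(6m\eta-1/40)/\sqrt m<0$. ∎

**Proof of Theorem 3.3.** We may assume $m\epsilon\le1$, since otherwise any pair can be returned at once. By (T), $\mathbb E\|x\|^2\le2md$, so $\Pr\{\|x\|>R\}\le\epsilon$.

**The sample.** Give each retained example mass $1/n$, and put $\xi=\epsilon/R^2$. Consider events formed by intersecting $\{\|x\|\le R\}$ with one polynomial inequality of degree at most two and, optionally, with $\{c(x)\neq y\}$ for some $c\in\mathcal C$. These form $|\mathcal C|+1$ classes of VC dimension $O(d^2)$. By Fact D.2, with probability $1-\delta$, the empirical mass of every such event is within $\xi$ of its probability. Assume this holds.

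For a random variable $0\le W\le R^2$,
$$\mathbb E[W\mathbf 1\{W>m\}]=m\Pr\{W>m\}+\int_m^{R^2}\Pr\{W>r\}\,dr.$$
Passing to the retained sample therefore increases the left side of (T) by at most $\xi R^2=\epsilon$. It increases the left sides of (S) and (1) by at most $\xi\le\epsilon$. So the empirical measure is $(m,2\epsilon)$-spread and satisfies (1) with $2\epsilon$. Moreover, any returned pair has true error at most $800m\epsilon+\xi+\epsilon\le802m\epsilon$.

**The algorithm returns.** Consider the loop for the classifier $c$ in (1). Let $\mathcal B$ be the ball with center $v/2$ and radius $\varrho/(4R)$. It lies in the unit ball and omits the origin. If $u\in\mathcal B$ and a retained point has $\langle v,x\rangle\le-\varrho$, then
$$\langle u,x\rangle\le-\varrho/4\le-2\sqrt\zeta\|u\|,\qquad\text{where }\zeta=\varrho^2/64.$$

In a round that does not return, $F$ has mass greater than $800m\epsilon$. Thus $\mu$ is $(m,\eta)$-spread for $\eta=1/(400m)$, and $\Pr_\mu\{\langle v,x\rangle>-\varrho\}\le\eta$. Proposition 3.5 gives $\langle g,u\rangle<0$ for all $u\in\mathcal B$, and in particular $g\ne0$. Also $\langle g,w\rangle\ge0$, because $\mu$ is supported in $h(w)$. So every cut retains $\mathcal B$.

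Each cut multiplies the volume of $\mathcal E$ by at most $e^{-1/(2(d+1))}$ [14]. If the loop finished without returning, $\mathcal E$ would have smaller volume than $\mathcal B$, a contradiction. The running time follows from Proposition 3.6 and $m\le1/\epsilon$. ∎

**Proof of Lemma 3.4.** Let $P$ be a projection of rank $m$. The polynomial $\|Px\|^2-m$ has degree two and Gaussian second moment $2m$. By moment matching and Fact D.3, its $2k$th moment is at most $(2k)^{2k}(2m)^k$. Hence
$$\Pr\{\|2Px\|^2<m\}\le\frac{(2k)^{2k}(2m)^k}{(3m/4)^{2k}}\le\Big(\frac{15k^2}m\Big)^k.$$
For a unit vector $u$ and $Z=2\langle u,x\rangle$,
$$\mathbb E[Z^2\mathbf 1\{Z^2>m\}]\le\frac{\mathbb EZ^{4k}}{m^{2k-1}}\le\frac{2^{4k}(4k)^{2k}}{m^k}=\Big(\frac{256k^2}m\Big)^k.$$
Both bounds are at most $m\epsilon$, because $m^{k+1}\epsilon\ge(256k^2)^k$. ∎

**Proof of Corollary 3.7.** We use the following form of [16, Theorem 2.1]. Suppose $\mathcal D=\alpha\mathcal D^*+(1-\alpha)\tilde{\mathcal D}$, where $\mathcal D^*$ is labeled by an $O(1)$-sparse linear classifier. In polynomial time, with probability $1-\delta$, one can compute a list of sparse linear classifiers, one of which has error at most $\epsilon$ on $\mathcal D^*$.

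We may assume $\epsilon\le1/24$. Take $c$ from (1), and let $\mathcal D^*$ be $\mathcal D$ conditioned on $c(x)=y$. This event has probability at least $1/12-\epsilon$, so $\alpha=1/24$ is admissible. Some classifier in the list then satisfies (1) with $2\epsilon$. Apply Theorem 3.2 to the list, using fresh examples. ∎

**Proof of Corollary 3.8.** By Fact D.4, after multiplying $x$ by a constant, the left sides of (S) and (T) are $O(e^{-\Omega(m)})$ in the first case and $O(e^{-\Omega(\sqrt m)})$ in the second. Apply Theorem 3.3 with $m=\Theta(\log(1/\epsilon))$ or $m=\Theta(\log^2(1/\epsilon))$, respectively. Both families have bounded fourth moments, so Fact D.1 converts $\mathrm{err}$ into conditional error. ∎

**Proof of Corollary 3.9.** Use labels in $\{\pm1\}$. Map $(x,y)$ to $z=-2y(x,1)\in\{\pm2\}^{d+1}$, and declare every $z$ a mistake. The classification error of $\operatorname{sign}\langle w,(x,1)\rangle$ is at most $\Pr\{z\in h(w)\}$.

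The matrix $zz^\top$ has the same law as it would for a uniform point of $\{\pm2\}^{d+1}$. By Fact D.4, $z$ is $(m,\epsilon)$-spread with $m=O(\log(1/\epsilon))$.

Represent the target halfspace with no vertex of the cube on its boundary. Then the system $\langle u,z\rangle\le-1$, over all $z$ arising from correctly labeled examples, is feasible. By Cramer's rule it has a solution of norm $d^{O(d)}$. So (1) holds with $\varrho=d^{-O(d)}$, and Theorem 3.3 applies. ∎

## Appendix C. Analysis of Hardness Results

### C.1 Proof of Proposition 4.3

Let $\mathcal K$ be the nonempty set of clauses, so $|\mathcal K|=O(n^3)$. After padding, split the variables into $L=\lceil n^{1/3}\rceil$ blocks of $b=\lceil n^{2/3}\rceil$ bits. Put
$$M=2^{(t-1)b},\qquad\Omega=[M]\times\{0,1\}^b,\qquad\theta=\frac1{8L|\mathcal K|},\qquad K=\frac{\theta M}6,\qquad S=\Big\lceil\frac{2\log_2N}\theta\Big\rceil.$$
Then $|\Omega|=N$. An element $e=(\tau,a)\in\Omega$ will represent a hash $\tau$ of the earlier blocks and an assignment $a$ to the current block.

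**Hash functions.** Choose $\chi_1,\dots,\chi_S:\Omega\to[M]$ uniformly and independently. With probability $1-O(1/N)$,
$$\frac1S\sum_{s=1}^S|\chi_s(X)|\ge(1-\theta)|X|\qquad\text{for all }X\subseteq\Omega\text{ with }|X|\le K.\tag{5}$$
To see this, fix $X$ of size $r\le K$ and reveal its $rS$ hash values in order. Each repeats an earlier value of the same function with conditional probability at most $K/M$. The probability of at least $\theta rS$ repeats is thus at most $(\mathrm eK/(\theta M))^{\theta rS}\le2^{-\theta rS}\le N^{-2r}$. A union bound over the at most $N^r$ sets of each size proves (5), which we assume from now on.

**Tables.** For each clause $C$, level $i\in[L]$ and sequence $\mathbf s\in[S]^{i-1}$, introduce a table of real variables $f_{C,\mathbf s}:\Omega\times\{0,1\}\to\mathbb R$. The number of tables is $B=2^{O(n^{1/3}\log n)}=N^{o(1)}$. Let $\mathrm{sat}_{C,i}(\tau,a)$ indicate whether assigning $a$ to block $i$ satisfies $C$. Define the subspace $V$ by the following equations.

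- **(E1)** The value $\pi_{\mathbf s}(e)=f_{C,\mathbf s}(e,0)+f_{C,\mathbf s}(e,1)$ does not depend on $C$.
- **(E2)** At level $1$, $f_{C,\varnothing}(e,1)=0$.
- **(E3)** At each level $i<L$, for all $s\in[S]$, $\tau\in[M]$ and $j'\in\{0,1\}$,
$$\sum_af_{C,(\mathbf s,s)}((\tau,a),j')=\sum_{(e,j):\ \chi_s(e)=\tau,\ j\vee\mathrm{sat}_{C,i}(e)=j'}f_{C,\mathbf s}(e,j).$$
- **(E4)** At level $L$, $f_{C,\mathbf s}(e,0)=0$ whenever $\mathrm{sat}_{C,L}(e)=0$.

By (E1) and (E3), all tables of a vector $f\in V$ have the same sum, which we call $\mathrm{tot}(f)$.

A satisfying assignment $(a_1,\dots,a_L)$ gives a vector $f^*\in V$ as follows. Along each sequence $\mathbf s$, put $e_1=(1,a_1)$ and $e_{i+1}=(\chi_{s_i}(e_i),a_{i+1})$. A table at level $i$ has a single nonzero entry, equal to $1$, at $(e_i,j)$. Here $j$ indicates whether the earlier blocks satisfy $C$. Thus $\|f^*\|=\sqrt B$.

Conversely, tables that are nearly nonnegative and have few large entries can be decoded.

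**Claim C.1.** Let $f\in V$ have $\mathrm{tot}(f)=1$. Suppose the negative entries of each table have total magnitude at most $\theta$. Suppose also that each set $X_{\mathbf s}=\{e:\pi_{\mathbf s}(e)\ge\theta/N\}$ has size at most $K$. Then the formula is satisfiable.

*Proof.* We choose $s_1,\dots,s_{L-1}$ in order. Given $\mathbf s=(s_1,\dots,s_{i-1})$, abbreviate $\pi=\pi_{\mathbf s}$ and $X=X_{\mathbf s}$. Then $\pi(X)\ge1-\theta$. With empty maxima equal to zero,
$$\sum_\tau\max\{\pi(e):e\in X,\ \chi_s(e)=\tau\}=\int_0^\infty\big|\chi_s(\{e\in X:\pi(e)>\lambda\})\big|\,d\lambda.$$
By (5), the average of this quantity over $s$ is at least $(1-\theta)\pi(X)\ge1-2\theta$. So we can choose $s_i$ and a set $Y_i$ on which $\chi_{s_i}$ is injective, with $\pi(\Omega\setminus Y_i)\le2\theta$.

Decode each $e\in\Omega$ at level $i$ into an assignment $\alpha_i(e)$ of the first $i$ blocks:
$$\alpha_1(\tau,a)=a,\qquad\alpha_{i+1}(\tau,a)=(\alpha_i(e_\tau),a).$$
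Here $e_\tau$ is the element of $Y_i$ that $\chi_{s_i}$ maps to $\tau$, or an arbitrary element of $\Omega$ if there is none.

Fix a clause $C$, and consider its tables along the chosen sequence. Call a cell $(e,j)$ at level $i$ *wrong* if $j$ differs from the indicator that the first $i-1$ blocks of $\alpha_i(e)$ satisfy $C$. Let $W_i$ be the signed sum of the wrong cells. By (E2), $W_1=0$.

Whether $((\tau,a),j')$ is wrong does not depend on $a$. By (E3), $W_{i+1}$ is therefore the sum of the level-$i$ cells that map to wrong pairs $(\tau,j')$. Each such cell is itself wrong or has $e\notin Y_i$. On any set of cells, the sum of the positive entries exceeds the signed sum by at most $\theta$. Hence
$$W_{i+1}\le(W_i+\theta)+(2\theta+\theta),$$
and so $W_L\le4(L-1)\theta$.

Now let $\pi$ refer to level $L$. If $\alpha_L(e)$ violates $C$, then the cell $(e,0)$ is zero by (E4), and the cell $(e,1)$ is wrong. The sum of $\pi(e)_+$ over such $e$ is thus at most $W_L+\theta\le4L\theta$. Summing over clauses gives at most $1/2$, whereas $\sum_e\pi(e)_+\ge1$. So some $\alpha_L(e)$ violates no clause. ∎

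**Tests.** We enforce the hypotheses of Claim C.1 with a random linear functional of $f$. Put
$$\theta'=\frac{\theta}{3(1+\ln(2N))},\qquad J=\lceil\log_2(12N/\theta')\rceil.$$
Both $1/\theta'$ and $J$ are $N^{o(1)}$. Pick a uniformly random table $\hat f$, and apply one of the following tests, each with probability $1/2$.

- *Sparsity test.* Pick a uniform $e\in\Omega$. The value is $\hat f(e,0)+\hat f(e,1)-(\theta/N)\sum\hat f$.
- *Sign test.* Pick $q$ uniformly from $\{2^{-1},\dots,2^{-J}\}$. Form a set $Z$ containing each of the $2N$ cells independently with probability $q$. The value is $-\sum_Z\hat f-q\sum\hat f$.

Here $\sum\hat f$ is the sum of the whole table. A test *fails* if its value is nonnegative.

Normalize the coefficient vector of the test to unit length, project it onto $V$, and write the result in an orthonormal basis of $V$. This gives a random point $z$ of the unit ball in dimension $d\le2NB$. For $f\in V$, the inner product $\langle f,z\rangle$ is the value of the test divided by the norm of its coefficient vector. If $d<2$, append zero coordinates.

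**Completeness.** Take $v=f^*/\sqrt B$. A sparsity test has norm at most $2$, and its value on $f^*$ is $-\theta/N$ with probability $1-1/N$.

A sign test always has value at most $-q$ on $f^*$, and its norm is at most $\sqrt{|Z|}+q\sqrt{2N}$. A Chernoff bound gives $|Z|\le4qN+n$ except with probability $\mathrm e^{-n}\le1/N$. In that case its norm divided by $q$ is at most
$$\sqrt{4N/q+n/q^2}+\sqrt{2N}\le N^{1+o(1)},$$
since $1/q\le24N/\theta'$. Thus $\langle v,z\rangle\le-N^{-1-o(1)}$ with probability at least $1-1/N$.

**Soundness.** Let the formula be unsatisfiable. The zero vector fails every test, so take $f\in V\setminus\{0\}$.

Suppose first that some nonzero table $\hat f$ has negative entries of total magnitude at least $\frac\theta3\sum|\hat f|$. Scale so that $\sum|\hat f|=1$, and sort these magnitudes as $\lambda_1\ge\lambda_2\ge\cdots$. Since $\sum_{r\le2N}1/r\le1+\ln(2N)$, some $r$ has $r\lambda_r\ge\theta'$. One of the allowed values of $q$ lies in $(\lambda_r/6,\lambda_r/3]$. For this $q$, the following two events are independent.

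- The set $Z$ contains one of the $r$ most negative cells. This has probability at least $1-\mathrm e^{-\theta'/6}\ge\theta'/12$.
- The positive entries in $Z$ sum to at most $2q$. This has probability at least $1/2$, by Markov's inequality.

When both occur, the value is at least $\lambda_r-3q\ge0$. So $f$ fails with probability at least $\theta'/(48JB)=N^{-o(1)}$.

Otherwise, every nonzero table satisfies $\mathrm{tot}(f)\ge\frac13\sum|\hat f|>0$. Scale so that $\mathrm{tot}(f)=1$. Then the negative entries of each table have total magnitude at most $\theta$. By Claim C.1, some $X_{\mathbf s}$ has more than $K$ elements. So the probability of drawing a failed sparsity test is at least $K/(2NB)=N^{-1/t-o(1)}$.

**The list.** Output $N^4$ independent copies of $z$. By Fact D.2, with probability $1-o(1)$, this changes the mass of every halfspace by at most $1/N$. Both assertions follow, since $t\ge2$. ∎

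### C.2 Proof of Lemma 4.4

Put $D=4k+2$, and let $\mathcal P$ be the space of polynomials of degree at most $D$.

**Low degrees.** Apply Mehler's formula (Fact D.3) with $\rho=(d+1)^{-1/2}$. Since $(1-\rho^2)^{-d/2}\le2$,
$$\sum_{|\alpha|\le4k}H_\alpha(x)^2\le2(d+1)^{2k}e^{\|x\|^2}.$$
Jensen's inequality then gives $\|\Pi\|_2\le2(d+1)^k\le N^{k+o(1)}$. The truncation level $U=N^{-1/t}/p$ is at least $N^{k+1/t}$. For every fixed $r>2$, hypercontractivity gives
$$\|\Pi-\beta_0\|_2^2\le\|\Pi\|_r^r/U^{r-2}\le N^{2k-(r-2)/t+o(1)}.$$
Hence $\|\Pi-\beta_0\|_2=N^{-\omega(1)}$. Both $\Pi$ and $\beta_0$ are even.

**The top degree.** For $g\in\mathcal P$, define
$$\Lambda(g)=\mathbb E_{x\sim Q}\,\mathbb E_G\,g(G-ix),\qquad i=\sqrt{-1}.$$
By symmetry, $\Lambda$ is real and vanishes on odd polynomials. Expand $g$ in Hermite polynomials and use $\mathbb EH_\alpha(G+z)=z^\alpha/\sqrt{\alpha!}$. Cauchy–Schwarz gives
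$$|\Lambda(g)-\mathbb E_{\mathcal N}g|\le\|g\|_2\big(\mathbb E_Qe^{\|x\|^2}-1\big)^{1/2}\le3^{-D}\|g\|_2.$$
By Lemma D.5, there is an even function $\psi$ with $0\le\psi\le2$ and $\Lambda(g)=\mathbb E_{\mathcal N}[\psi g]$ on $\mathcal P$.

For $f\in\mathcal P$, let $f^{\rm top}$ be its homogeneous part of degree $D$. By Fact D.3 and $i^D=-1$, the Hermite component of $f$ of degree $D$ is
$$\mathbb E_Gf^{\rm top}(x+iG)=-\mathbb E_Gf^{\rm top}(G-ix).$$
The component of degree $4k+1$ has mean zero under $Q$, by symmetry. Therefore
$$\mathbb E_Qf=\mathbb E_{\mathcal N}[\Pi f]-\Lambda(f^{\rm top}).\tag{6}$$

Define $\nu$ by $\int f\,d\nu=T^{-D}\,\mathbb E[\psi(G)f(TG)]$. This measure is symmetric and satisfies the stated bounds. For $f\in\mathcal P$, we have $\int f\,d\nu\to\Lambda(f^{\rm top})$ as $T\to\infty$.

**Exact correction.** Consider the functional
$$\Gamma(f)=\mathbb E_Qf+\int f\,d\nu-\mathbb E_{\mathcal N}[\beta_0f].$$
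It vanishes on odd polynomials. By (6), it converges to $f\mapsto\mathbb E_{\mathcal N}[(\Pi-\beta_0)f]$ as $T\to\infty$. Since $\mathcal P$ is finite-dimensional, we can fix $T\ge2^N$ so large that $|\Gamma(f)|\le N^{-\omega(1)}\|f\|_2$ on $\mathcal P$. Lemma D.5 provides an even $\beta_1$ representing $\Gamma$, with $\|\beta_1\|_\infty=N^{-\omega(1)}$.

The measure (2) is nonnegative, because $p|\beta_0+\beta_1|=o(1)$. It integrates each $f\in\mathcal P$ to $\mathbb E_{\mathcal N}f$, and in particular it has mass one. It is symmetric, so its moments of degree $4k+3$ also match. ∎

### C.3 Proofs of Theorem 4.2 and Corollary 4.5

**Proof of Theorem 4.2.** Fix an integer $t\ge2(k+3)/\gamma$, and apply Proposition 4.3 to a 3-CNF formula. Put
$$p=N^{-k-(k+2)/t},\qquad\sigma=N^{-1-1/t},\qquad r_0=\tfrac14\,3^{-(4k+2)},\qquad\epsilon=2p/N.$$
Let $Q_+$ be the law of $r_0z+\sigma G$, where $z$ is uniform in the list. Let $Q_-$ be its reflection through the origin, and let $Q=(Q_++Q_-)/2$. Since $d\sigma^2=o(1)$, for large $N$ we have
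$$\mathbb E_Qe^{\|x\|^2}\le e^{2r_0^2}(1-4\sigma^2)^{-d/2}\le1+9^{-(4k+2)}.$$

Take (2) as the marginal. It is symmetric, is $(4k+3)$-normal, and has a density. Give label $1$ to the component $\frac p2Q_+$ and label $0$ to everything else. The mistakes of the classifier $0$ are exactly that component.

**Satisfiable formulas.** Let $v$ be as in Proposition 4.3. If $\langle v,z\rangle\le-N^{-1-o(1)}$, then $\langle v,r_0z+\sigma G\rangle>-\sigma$ requires $\langle v,G\rangle\ge N^{1/t-o(1)}$. This has probability less than $1/N$. Hence
$$\Pr\{y=1,\ \langle v,x\rangle>-\sigma\}\le\frac p2\cdot\frac3N\le\epsilon.$$
Since $\epsilon\le\sigma$, the promise (1) holds with $\varrho=\epsilon$. The assumed learner therefore finds, with probability at least $3/4$, a selector with error
$$O(\epsilon^{k/(k+1)+\gamma})=O(N^{-k-\gamma}).$$

**Unsatisfiable formulas.** For every $w$, the event $\langle w,G\rangle\ge0$ is independent of $z$ and has probability at least $1/2$. So
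$$\mathrm{err}(0,w)\ge\frac p4N^{-1/t-o(1)}\ge N^{-k-\gamma/2-o(1)}.$$

**Simulation.** The $d^{O(k)}$ coefficients of $\Pi$ are explicit averages of Gaussian moments, so we can evaluate $\beta_0$ in time $\mathrm{poly}(N)$. To generate an example, draw a labeled point from $Q$ with probability $p$. Otherwise, use rejection sampling to draw from the distribution proportional to $(1-p\beta_0)\mathcal N$, and give label $0$. This omits only $\beta_1$ and $\nu$, and so it has total variation error $N^{-\omega(1)}$. Any $\mathrm{poly}(N)$ bits of such examples can be generated, with negligible further error, in time $\mathrm{poly}(N)$.

Run the learner on these examples, stopping it at its time bound. Estimate the error of its output from $\mathrm{poly}(N)$ fresh examples. Accept if it produced a selector whose estimated error is below $N^{-k-3\gamma/4}$. This decides 3-SAT with probability at least $3/4-o(1)$ in time $\mathrm{poly}(N)=2^{O(n^{2/3})}$, contradicting Assumption 4.1. ∎

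**Proof of Corollary 4.5.** Take $k=2$ in the construction above. The marginal is isotropic. Fix a two-dimensional subspace, and let $\phi$ be its standard normal density.

The first term of (2) projects to a density $(1\pm o(1))\phi$. The distribution $Q$ projects to a mixture of Gaussians $\mathcal N(z',\sigma^2I)$ with $\|z'\|\le1$. Since $\|u\|^2/2\le\|u-z'\|^2+1$ and $\sigma^2\le1/2$, each of these has density at most $e\sigma^{-2}\phi(u)$. As $p\sigma^{-2}=N^{-2/t}$, the second term of (2) contributes $o(1)\phi$. The last term contributes at most $2T^{-4}\phi(u/T)=O((1+\|u\|)^{-4})$.

The hard marginal is therefore well-behaved, and the proof of Theorem 4.2 applies. ∎

## Appendix D. Gaussian Properties And Concentration Tools

**Fact D.1.** If $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le C$, then $\Pr\{Z>0\}\ge1/(4C)$.

*Proof.* Hölder's inequality gives $\mathbb E|Z|\ge C^{-1/2}$, while $\mathbb E|Z|=2\mathbb EZ_+\le2\sqrt{\Pr\{Z>0\}}$. ∎

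**Fact D.2 (Uniform Convergence [25]).** For a class of events of VC dimension $\Delta$, a sample of size $O((\Delta+\ln(1/\delta))/\xi^2)$ estimates all their probabilities to within $\xi$, with probability at least $1-\delta$.

**Fact D.3 (Gaussian Polynomials).** A polynomial $f$ of degree at most $D$ satisfies $\|f\|_r\le(r-1)^{D/2}\|f\|_2$ for $r\ge2$ [20]. The following classical identities hold for real $x$, complex $z$ and $0<\rho<1$. The last is Mehler's formula on the diagonal.
$$\sqrt{\alpha!}\,H_\alpha(x)=\mathbb E(x+iG)^\alpha,\qquad\mathbb EH_\alpha(G+z)=\frac{z^\alpha}{\sqrt{\alpha!}},$$
$$\sum_\alpha\rho^{|\alpha|}H_\alpha(x)^2=(1-\rho^2)^{-d/2}\exp\Big(\frac{\rho\|x\|^2}{1+\rho}\Big).$$

**Fact D.4 (Small Balls And Tails).** Let $P$ be an orthogonal projection of rank $m$, let $u$ be a unit vector, and let $r\ge0$.

- If $x$ has independent, centered, $O(1)$-subgaussian coordinates of unit variance, then $\Pr\{\|Px\|^2<m/4\}\le2e^{-\Omega(m)}$ and $\Pr\{|\langle u,x\rangle|>r\}\le2e^{-\Omega(r^2)}$. These follow from the Hanson–Wright and Hoeffding inequalities [25].
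- If $x$ is isotropic and log-concave, then $\Pr\{\|Px\|<c_0\sqrt m\}\le e^{-\Omega(\sqrt m)}$ for an absolute constant $c_0\in(0,1)$ [21], and $\Pr\{|\langle u,x\rangle|>r\}\le2e^{-\Omega(r)}$.

**Lemma D.5.** Let $\Gamma$ be a real linear functional on polynomials of degree at most $D$. Suppose it vanishes on odd polynomials and satisfies $|\Gamma(f)|\le\xi\|f\|_2$. Then there is an even function $\beta$ with $\|\beta\|_\infty\le3^D\xi$ such that $\Gamma(f)=\mathbb E_{\mathcal N}[\beta f]$ for all such $f$.

*Proof.* Hölder's inequality gives $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. Together with $\|f\|_4\le3^{D/2}\|f\|_2$, this yields $\|f\|_2\le3^D\|f\|_1$. By the Hahn–Banach theorem, $\Gamma$ extends to $L^1(\mathcal N)$ with norm at most $3^D\xi$. The extension is integration against a function bounded by $3^D\xi$. Since $\Gamma$ vanishes on odd polynomials, the even part of that function also represents $\Gamma$. ∎
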